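\documentclass[a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{{\mathcal{A}}}
\newcommand{\CC}{{\mathcal{C}}}
\newcommand{\DD}{{\mathcal{D}}}
\newcommand{\EE}{{\mathcal{E}}}
\newcommand{\KK}{{\mathcal{K}}}
\newcommand{\RR}{{\mathcal{R}}}
\newcommand{\SSS}{{\mathcal{S}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Bf}{{\mathfrak{B}}}
\newcommand{\ab}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\eb}{{\mathbf e}}
\newcommand{\gb}{{\mathbf g}}
\newcommand{\stb}{{\mathbf s}}
\newcommand{\wb}{{\mathbf w}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\stmt}[2]{\par\vspace{1ex}\noindent\textbf{#1} (\textbf{#2}).}
\newcommand{\pf}{\par\vspace{1ex}\noindent\textit{Proof}. }
\newcommand{\qed}{\hspace*{\fill}$\square$\par\vspace{1ex}}

\begin{document}
\title{The Cost of Group Structure in \\ Tail-Biting Trellises for Abelian Group Codes}
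\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code over finite abelian groups may be realized by a product of atomic tail-biting trellises, but the product need not be homomorphic. We find the worst-case cost of requiring a group realization, where size is the sum of the logarithms of the state space sizes, and any finite abelian state groups are allowed. Every such code has a group realization, computable in polynomial time, of size at most $3/2$ times that of the smallest product. The constant is best possible, even over $\Z_4$. Exact minimization is NP-hard over every fixed alphabet whose exponent is not squarefree. Moreover, any two finite abelian groups occur as the top granule and the unobservable subbehavior of all smallest group realizations of some code.
\end{abstract}

\section{Introduction}

A code has many tail-biting trellis realizations, and one would like to choose a small one. We measure a realization by its \emph{size} $\sum_j \log|\SSS_j|$, where the $\SSS_j$ are its state spaces.

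Over a field, this problem was solved by Koetter and Vardy \cite{KV03}. Reduced linear realizations are products of elementary trellises, and a smallest product can be found efficiently. A smallest linear realization is always observable and controllable \cite[Thm.~III.1]{GLF12}.

For codes over finite abelian groups, Yang and Qin \cite{YQ07} extended the Koetter-Vardy construction, using the $p$-bases of \cite{VSR96}. Their elementary factors need not be group realizations. Conti and Boston \cite{CB14} pointed out that such factors cannot be avoided. Forney \cite{F15} then proved that every reduced group realization factors uniquely into controller granules, and so has the state space sizes of a product of \emph{atomic} realizations, which may be nonhomomorphic.

We ask about the opposite direction: \emph{given a small product of atomic realizations, must the same code have a small group realization?} On a conventional time axis nothing is lost, since the minimal trellis is a group trellis \cite{FT93}. On a circle, the only comparison that we know of comes from the cut-set bound \cite{WLK95,CFV99}, which shows that the best conventional realization loses at most a factor of $2$.

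Our main result is that the worst-case factor is exactly $3/2$.

In Section \ref{GB}, we use granules to compute the size of the smallest product. In Section \ref{TH}, we construct a group realization at most $3/2$ times as large, and give $\Z_4$-codes for which no smaller constant will do.

The construction may be uncontrollable and unobservable, and its state groups may have larger exponent than the symbol groups. In Section \ref{TG}, we show that each of these features can be forced on a smallest group realization. We also find the worst-case cost of requiring a reduced realization of length $n \ge 3$ to be controllable, namely a factor of $2-2/n$.

In Section \ref{NP}, we show that finding the least size of a group realization is NP-hard over $\Z_{p^2}$ for every prime $p$. Thus, unless $\mathrm{P}=\mathrm{NP}$, the efficient minimization of \cite{KV03} extends to group realizations only for alphabets of squarefree exponent.

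\subsection{Preliminaries}

We follow the terminology of \cite{F15}. A \emph{group code} of length $n \ge 2$ is a subgroup $\CC$ of $\A=\prod_{j\in\Z_n}\A_j$, where the $\A_j$ are finite abelian groups. The coordinate order is fixed.

A \emph{group realization} $\RR$ has finite abelian state groups $\SSS_j$ and subgroups $\CC_j \subseteq \SSS_j\times\A_j\times\SSS_{j+1}$ of \emph{branches}. Its \emph{behavior} $\Bf$ is the group of \emph{trajectories} $(\ab,\stb)$ with $(s_j,a_j,s_{j+1})\in\CC_j$ for all $j$. It realizes the code $\pi(\Bf)$, where $\pi(\ab,\stb)=\ab$. We call $\ker\pi$ the \emph{unobservable subbehavior}; $\RR$ is \emph{observable} if it is trivial.

Deleting states and branches that lie on no trajectory preserves $\Bf$ and does not increase the size. We therefore assume that all group realizations are \emph{reduced} in this way. We write $\sigma(\RR)$ for the size of $\RR$, and $\sigma(\CC)$ for its minimum over group realizations of $\CC$. A realization that attains the minimum is \emph{optimal}.

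Symbols sit at the vertices of an $n$-cycle, and $\SSS_j$ sits on edge $j$, which joins vertices $j-1$ and $j$. For $0\le\ell\le n-1$, the \emph{fragment} $[j,j+\ell]$ of \emph{level} $\ell$ has vertices $j,\dots,j+\ell$ and edges $j+1,\dots,j+\ell$. Thus it omits $n-\ell$ consecutive edges and the vertices between them. We write $\Bf^{[j,j+\ell]}$ for the trajectories, and $\CC^{[j,j+\ell]}$ for the codewords, that vanish off this fragment. Groups of negative level are trivial. The \emph{granules} are
$$\Gamma^{[j,j+\ell]}=\frac{\Bf^{[j,j+\ell]}}{\Bf^{[j,j+\ell-1]}+\Bf^{[j+1,j+\ell]}},$$
together with the \emph{top granule} $\Gamma_\RR=\Bf/\Bf_{n-1}$, where $\Bf_\ell=\sum_j\Bf^{[j,j+\ell]}$.

We will use the following results of \cite[Sec.~III]{F15} for reduced group realizations.

\begin{itemize}
\item[F1.] $|\Bf_\ell/\Bf_{\ell-1}|=\prod_j|\Gamma^{[j,j+\ell]}|$ for $0\le\ell\le n-1$.
\item[F2.] $|\SSS_j|$ is $|\Gamma_\RR|$ times the product of the sizes of the granules whose fragments contain edge $j$.
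\item[F3.] $\RR$ is controllable if and only if $\Gamma_\RR$ is trivial. Otherwise its trellis diagram is disconnected.
\end{itemize}

We will also use \emph{cutting}: if a trajectory has zero states on two edges, then its restriction to either arc between them, extended by zero, is again a trajectory.

For computational statements, groups are given as products of cyclic groups, and subgroups by generators. Sums, kernels, quotients and solutions of linear congruences can then be computed in polynomial time \cite{KB79}.

\section{The granule bound}\label{GB}

\subsection{Products of atomic realizations}

An \emph{atomic realization} is specified by a fragment, or by the whole cycle (of level $n$), and a finite list $X$ of words supported on it, including the zero word. Its state is the index of a word of $X$ on each edge of the fragment, and is trivial elsewhere. At level $\ell$, its size is $\ell\log|X|$. In a \emph{product} of atomic realizations, the states are tuples and the symbols are added. The product realizes the sum of the sets $X$, and its size is the sum of the sizes of the factors.

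Let $\DD_\ell=\sum_j\CC^{[j,j+\ell]}$, so that $\DD_{n-1}=\CC$, and let $\mu_\ell=\log|\DD_\ell/\DD_{\ell-1}|$. We define the \emph{granule bound} as
$$\gamma(\CC)=\sum_{\ell=0}^{n-1}\log|\CC/\DD_\ell|=\sum_{\ell=0}^{n-1}\ell\mu_\ell .$$
Part (a) of the next lemma is the greedy selection of shortest generators familiar from the linear case \cite{KV03}.

\stmt{Lemma}{granule bound}
(a) The least size of a product of atomic realizations that realizes $\CC$ is $\gamma(\CC)$.

(b) Every group realization $\RR$ of $\CC$ satisfies
\begin{equation}\label{size}
\sigma(\RR)=\sum_{\ell=0}^{n-1}\log|\Bf/\Bf_\ell| \ \ge\ \gamma(\CC).
\end{equation}
If $\sigma(\RR)=\gamma(\CC)$, then $\RR$ is observable and $\pi(\Bf_\ell)=\DD_\ell$ for all $\ell$.

(c) If $\CC$ has squarefree exponent, then $\sigma(\CC)=\gamma(\CC)$.

\pf (a) Since every list contains zero, every listed word is a codeword. The lists of level at most $\ell$ lie in $\DD_\ell$, so the product of the sizes of the other lists is at least $|\CC/\DD_\ell|$. Taking logarithms and summing over $\ell$ gives the lower bound.

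To attain it, pass from $\DD_{\ell-1}$ to $\DD_\ell$ by adding the subcodes $\CC^{[j,j+\ell]}$ one at a time. At each step, take as a list a set of coset representatives, including zero, from the subcode just added.

(b) By F1 and F2,
$$\sigma(\RR)=n\log|\Gamma_\RR|+\sum_{\ell=0}^{n-1}\ell\log|\Bf_\ell/\Bf_{\ell-1}|,$$
which is the sum in (\ref{size}). Moreover, $|\Bf/\Bf_\ell|\ge|\CC/\pi(\Bf_\ell)|\ge|\CC/\DD_\ell|$. Equality throughout forces $\pi(\Bf_\ell)=\DD_\ell$ and $\ker\pi\subseteq\Bf_0$. Since $\pi$ is injective on $\Bf_0$, the kernel is then trivial.

(c) Each primary component of $\CC$ is a vector space over a prime field, so its lists in (a) may be chosen as subspaces. The resulting product is a group realization, and $\gamma$ is additive over primary components. \qed

\subsection{Redundant granules}

The granules of the \emph{code}, in the sense of \cite{FT93}, need not be independent on a circle. To measure their redundancy, let $u_\ell=\sum_j\log|\CC^{[j,j+\ell]}|$, and define $\nu_\ell$ for $0\le\ell\le n-1$ by
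$$\mu_\ell+\nu_\ell=u_\ell-2u_{\ell-1}+u_{\ell-2}.$$
Equivalently,
\begin{equation}\label{u}
u_\ell=\sum_{m\le\ell}(\ell-m+1)(\mu_m+\nu_m).
\end{equation}
The identity in the next lemma is an analogue of the uniform covering of the circle by characteristic spans in \cite{KV03}.

\stmt{Lemma}{balance} All $\nu_m$ are nonnegative, and
\begin{equation}\label{bal}
\sum_m(n-m)\nu_m=\sum_m m\mu_m=\gamma(\CC).
\end{equation}

\pf We have $\nu_0=0$. For $\ell\ge1$, the subcodes $\CC^{[j,j+\ell-1]}$ and $\CC^{[j+1,j+\ell]}$ intersect in $\CC^{[j+1,j+\ell-1]}$. Hence $\mu_\ell+\nu_\ell$ is the logarithm of the size of
$$\bigoplus_j \frac{\CC^{[j,j+\ell]}}{\CC^{[j,j+\ell-1]}+\CC^{[j+1,j+\ell]}}.$$
Addition maps this group onto $\DD_\ell/\DD_{\ell-1}$, so $\nu_\ell\ge0$. Finally, $u_{n-1}=n\log|\CC|=n\sum_m\mu_m$, and comparison with (\ref{u}) gives (\ref{bal}). \qed

\section{The three-halves theorem}\label{TH}

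We now give two families of group realizations. Their sizes can both be bounded in terms of $\mu_m$ and $\nu_m$, and their excesses over $\gamma(\CC)$ cannot both be large.

\subsection{Syndrome realizations}

We use partial syndromes as states, as in the tail-biting BCJR construction of Nori and Shankar \cite{NS06}. For groups, it helps to let the states lie in a \emph{divisible} group.

Embed $\A/\CC$ in $Y=(\mathbb{Q}/\Z)^r$ for some $r$, and let $H_j:\A_j\to Y$ be the induced maps. Thus $\ab\in\CC$ if and only if $\sum_jH_ja_j=0$. A \emph{syndrome trajectory} is a pair $(\ab,\stb)\in\CC\times Y^n$ with $s_{j+1}=s_j+H_ja_j$ for all $j$. It is determined by $\ab$ and any one state, which may be chosen freely.

A codeword supported on a fragment has a unique \emph{lift} to that fragment, namely the syndrome trajectory whose states vanish on the omitted edges. Lifting is a homomorphism, and enlarging the fragment does not change the lift.

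\stmt{Lemma}{extension}
(a) Let $W$ be a finite group of syndrome trajectories with $\pi(W)=\CC$. Then the states and branches that occur in $W$ form a group realization of $\CC$.

(b) Every finite group $W'$ of syndrome trajectories is contained in such a $W$, with $|W/W'|=|\CC/\pi(W')|$.

\pf (a) The behavior contains $W$. Conversely, every branch satisfies $s_{j+1}-s_j=H_ja_j$, so summing around the cycle shows that every trajectory yields a word of $\CC$.

(b) Identify a syndrome trajectory with $(\ab,s_0)$, and let $Y_0=\{y \mid (\mathbf 0,y)\in W'\}$. There is a homomorphism $\psi:\pi(W')\to Y/Y_0$ such that $W'=\{(\ab,y)\mid \ab \in \pi(W'),\ y+Y_0=\psi(\ab)\}$. Since $Y/Y_0$ is divisible, $\psi$ extends to $\CC$. Define $W$ from the extension by the same formula. Then $|W|=|Y_0||\CC|$ and $|W'|=|Y_0||\pi(W')|$. \qed

If $\A$ has exponent $e$, then $e$ annihilates both $Y_0$ and the image of $\psi$. Hence $e^2$ annihilates all states of $W$, and the extension can be found by solving linear congruences.

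\subsection{Two constructions}

The first construction keeps all codewords up to a given level, however redundant, and then applies the extension lemma.

\stmt{Lemma}{truncated realizations} For $0\le\ell\le n-1$, $\CC$ has a group realization of size at most
\begin{equation}\label{tau}
\tau_\ell=\gamma(\CC)+\sum_{m\le\ell}m\nu_m+\sum_{m>\ell}(n-m)\mu_m .
\end{equation}

\pf Let $W'$ be generated by the lifts of all the subcodes $\CC^{[i,i+\ell]}$, so that $\pi(W')=\DD_\ell$. Let $\SSS'_j$ be its group of states on edge $j$. We claim that
\begin{equation}\label{claim}
\sum_j\log|\SSS'_j|\le\ell u_\ell-(\ell+1)u_{\ell-1}.
\end{equation}
For $\ell=0$, both sides are zero. For $\ell\ge1$, consider the maps
$$\bigoplus_{i=j-\ell}^{j}\CC^{[i,i+\ell-1]}\ \xrightarrow{\,d\,}\ \bigoplus_{i=j-\ell}^{j-1}\CC^{[i,i+\ell]}\ \xrightarrow{\,f\,}\ \SSS'_j .$$
Here $d$ takes $(\xb_i)$ to $(\xb_i-\xb_{i+1})$, and $f$ adds the states of the lifts on edge $j$.

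The map $f$ is onto, since the middle sum includes every level-$\ell$ fragment that contains edge $j$. The composite $fd$ telescopes to the difference of the states of the lifts of $\xb_{j-\ell}$ and $\xb_j$. Their fragments omit edge $j$, so $fd=0$. Finally, $d$ is injective: an element of its kernel is a single word supported on $\ell+1$ distinct fragments of level $\ell-1$, whereas each vertex lies in only $\ell$ such fragments.

Thus $|\SSS'_j|$ is at most the size of the middle group divided by that of the left group. Summing logarithms over $j$ gives (\ref{claim}).

By (\ref{u}), the right side of (\ref{claim}) is $\sum_{m\le\ell}m(\mu_m+\nu_m)$. Extending $W'$ to $W$ enlarges each state group by a factor of at most $|\CC/\DD_\ell|$, which adds at most $n\sum_{m>\ell}\mu_m$ to the size. The total is $\tau_\ell$. \qed

The second construction is the conventional realization of \cite{FT93}, obtained by taking as $W$ all syndrome trajectories with $s_j=0$. Let $\kappa$ be its size averaged over $j\in\Z_n$.

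\stmt{Lemma}{conventional realizations} With $x_m=m/n$,
\begin{equation}\label{kappa}
\kappa=\gamma(\CC)-\sum_m x_m\, m\mu_m+\sum_m x_m(n-m)\nu_m .
\end{equation}
In particular, $\kappa\le(2-2/n)\gamma(\CC)$.

\pf If $s_j=0$ and $i\ne j$, then $s_i=0$ exactly when $\ab\in\CC^{[j,i-1]}\oplus\CC^{[i,j-1]}$. Hence
$$\kappa=(n-1)\log|\CC|-\frac2n\sum_{\ell=0}^{n-2}u_\ell .$$
By (\ref{u}), $2\sum_{\ell\le n-2}u_\ell=\sum_m(n-m)(n-m-1)(\mu_m+\nu_m)$. Therefore
\begin{align*}
\kappa={}&\sum_m m\mu_m\,(2-x_m-1/n)\\
&-\sum_m(n-m)\nu_m\,(1-x_m-1/n),
\end{align*}
and (\ref{bal}) gives (\ref{kappa}). Again by (\ref{bal}), the first sum in (\ref{kappa}) is at least $\gamma(\CC)/n$, and the second is at most $(1-1/n)\gamma(\CC)$. \qed

\subsection{The sharp constant}

We write $\eb_i$ for the word with a $1$ at vertex $i$ and zeros elsewhere.

\stmt{Theorem}{three halves}
(a) Every group code $\CC$ has a group realization of size at most $\frac32\gamma(\CC)$, which can be computed in polynomial time. If $\A$ has exponent $e$, then the exponents of its state groups divide $e^2$.

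(b) For every prime $p$ and every even $n\ge4$, there is a code $\CC\subseteq(\Z_{p^2})^n$ with $\gamma(\CC)=n\log p$ and
$$\sigma(\CC)\ge\Big(\frac32-\frac1n\Big)\gamma(\CC).$$

\pf (a) Choose $t$ uniformly in $[\frac13,\frac23]$, and let $\ell=\lfloor nt\rfloor$. Then $\Pr(\ell<m)=\Phi(x_m)$, where $\Phi(x)$ is $3x-1$ clipped to $[0,1]$. Since $x^2-(1-x)(3x-1)=(2x-1)^2$ and $1-\Phi(x)=\Phi(1-x)$, for $0\le x\le1$ we have
$$(1-x)\Phi(x)\le x^2,\qquad x(1-\Phi(x))\le(1-x)^2 .$$
Applying these inequalities to (\ref{tau}), we obtain
$$\mathrm{E}[\tau_\ell]\le\gamma(\CC)+\sum_m x_m\,m\mu_m+\sum_m(1-x_m)(n-m)\nu_m .$$
Adding (\ref{kappa}) and using (\ref{bal}) gives
$$\kappa+\mathrm{E}[\tau_\ell]\le3\gamma(\CC).$$
Thus the smallest of the $n$ truncated and $n$ conventional realizations has size at most $\frac32\gamma(\CC)$. The remaining assertions follow from the remark after the extension lemma.

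(b) Let $n=2h$, and take logarithms to base $p$. Let $\EE$ be generated by the $h$ words $p(\eb_i-\eb_{i+1})$, $h\le i\le n-1$, and let $\CC=\EE+\langle\gb\rangle$, where
$$\gb=\eb_0+p(\eb_1+\cdots+\eb_{h-1})-\eb_h .$$
Then $p\gb=p(\eb_0-\eb_h)\in\EE$, so $|\EE|=p^h$ and $|\CC/\EE|=p$. Every codeword outside $\EE$ is nonzero at all of the vertices $0,\dots,h$, and no codeword has weight one. Hence $\DD_0=0$, $\DD_\ell=\EE$ for $1\le\ell<h$, and $\DD_h=\CC$. This gives $\gamma(\CC)=(h+1)+(h-1)=n$.

Let $\RR$ be a group realization of $\CC$. By passing to $p$-primary components, we may assume that its state groups are $p$-groups. If $\pi(\Bf_{n-2})\subseteq\EE$, then (\ref{size}) gives
$$\sigma(\RR)\ge(h+1)+(n-2)=3h-1 .$$

Otherwise there is a trajectory $\bb$ on a fragment of level $n-2$ with $\pi(\bb)\notin\EE$. The omitted vertex $v$ satisfies $h<v<n$, and $\bb$ has zero state on edge $v$. The codeword of $p\bb$ is a nonzero multiple of $p(\eb_0-\eb_h)$. If $p\bb$ had zero state on an edge $i\in\{1,\dots,h\}$, then cutting at $v$ and $i$ would give a codeword of weight one. Hence $|\SSS_i|\ge p^2$ on these $h$ edges.

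Among the other edges $h+1,\dots,n$, at most one has a trivial state group. For if $i<i'$ both did, then cutting a trajectory of $p(\eb_i-\eb_0)\in\EE$ at $i$ and $i'$ would again give weight one. Thus $\sigma(\RR)\ge2h+(h-1)=3h-1$ in this case also. \qed

\noindent\textbf{Example}. For $p=2$ and $n=6$, the code in (b) is generated by $122300$, $000220$, $000022$ and $200002$. The four lists $\{\mathbf 0,\ab\}$, on the fragments $[0,3]$, $[3,4]$, $[4,5]$ and $[5,0]$, give a product with two states on every edge. In any group realization, on the other hand, $\prod_j|\SSS_j|\ge2^8$. \qed

\subsection{State space profiles}

After interleaving, the factor $3/2$ holds on all edges at once. Let $\CC^M$ be the direct sum of $M$ copies of $\CC$, regarded as a code of length $n$ with alphabets $\A_j^M$.

\stmt{Corollary}{profiles} Suppose that $\CC$ is realized by a product of atomic realizations whose state spaces have logarithmic sizes $r_j$. Then $\CC^M$ has a group realization with $\log|\SSS_j|\le\frac32Mr_j+O(1)$ for every $j$, where the implied constant does not depend on $M$.

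\pf Let $w_j$ be positive integers, and subdivide edge $j$ into $w_j$ edges by inserting trivial symbol alphabets. The product becomes one of size $\sum_jw_jr_j$ for the lengthened code. Apply the theorem, keep the smallest state group on each original edge, and combine the sections between the edges kept. We obtain a group realization of $\CC$ whose profile $q_j=\log|\SSS_j|$ satisfies $\sum_jw_jq_j\le\frac32\sum_jw_jr_j$.

By Dickson's lemma, there are only finitely many coordinatewise minimal profiles. By continuity, for every real $w\ge0$ one of them satisfies this inequality. By the minimax theorem, some convex combination $\sum_k\theta_kq^{(k)}$ of them is at most $\frac32r$ in every coordinate. Now realize at most $\lceil\theta_kM\rceil$ of the copies with profile $q^{(k)}$. \qed

\section{Top granules of optimal realizations}\label{TG}

Over a field, an unobservable or uncontrollable realization can be made smaller, by an argument that chooses a complement in a state space \cite{GLF12}. We now show that for groups, optimality places no restriction on either defect.

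\subsection{A family of codes}

Let $n\ge3$, let $U\subseteq N\subseteq G$ be finite abelian groups, and let $\Gamma=G/N$. To each $\xb\in G^n$ whose entries are all congruent modulo $N$, we assign the word $\ab$ with
$$a_j=(x_j+U,\ x_{j+1}-x_j)\in(G/U)\times N .$$
These words form a code $\CC=\CC(G,N,U)$. The kernel of $\xb\mapsto\ab$ is $\Delta=\{(u,\dots,u)\mid u\in U\}$, so $|\CC|=|N|^n|\Gamma|/|U|$. If $\EE$ is the image of $N^n$, then $\CC/\EE\cong\Gamma$, via $x_j+N$ for any $j$. Taking $x_j$ as the state on edge $j$ shows that
\begin{equation}\label{nat}
\sigma(\CC)\le n\log|G| .
\end{equation}

Now let $\RR$ be any group realization of $\CC$. If $a_v=0$, then $x_v=x_{v+1}\in U$. It follows that $\pi(\Bf_{n-2})\subseteq\EE$, and also that no codeword has weight one, so $\Bf_0=0$. By (\ref{size}),
\begin{equation}\label{low}
\sigma(\RR)\ge\log|\Bf|+(n-2)\log|\Bf/\Bf_{n-2}|+\log|\Gamma_\RR| .
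\end{equation}

Let $X_j\subseteq G/U$ be the image of $\Bf^{[j,j+n-1]}$ under the map $x_j+U$. This map vanishes if $a_{j-1}=0$ or $a_j=0$, so it factors through the granule $\Gamma^{[j,j+n-1]}$. By F1,
\begin{equation}\label{X}
|\Bf_{n-1}/\Bf_{n-2}|\ge\prod_j|X_j| .
\end{equation}

\stmt{Lemma}{lifting} There is a homomorphism $\varphi:\Bf_{n-2}\to N^n$ such that $\varphi(\bb)$ is assigned the codeword $\pi(\bb)$.

\pf Suppose that $s\in\SSS_j$ is reached by a path of $n$ branches from the zero state on edge $j$. Let $\xi_j(s)\in N$ be the sum of the second components of the symbols on this path. Two such paths differ by a trajectory, along which this sum is zero. Hence $\xi_j$ is a well-defined homomorphism on the subgroup of these states.

Let $\bb$ lie on the level-$(n-2)$ fragment that omits vertex $v$. Its codeword comes from an $\xb\in N^n$ with $x_v=x_{v+1}=0$. Starting at edge $j$, follow zero branches as far as edge $v+1$, and then follow $\bb$ back to edge $j$. This path shows that $\xi_j(s_j)=x_j$. Since such trajectories generate $\Bf_{n-2}$, we may define $\varphi(\ab,\stb)=(\xi_j(s_j))_j$. \qed

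\subsection{Every top granule occurs}

\stmt{Theorem}{forced defects} Let $\Gamma$ and $U$ be any finite abelian groups, and let $n\ge5$.

(a) There is a group code of length $n$ all of whose optimal group realizations have top granule isomorphic to $\Gamma$ and unobservable subbehavior isomorphic to $U$.

(b) For $\Gamma=U=\Z_2$, the code may be chosen with alphabets $\Z_4\times\Z_4$, and so that every optimal group realization has a state $s$ with $4s\ne0$.

\pf (a) Write $\Gamma\cong\bigoplus_i\Z_{m_i}$ and $U\cong\bigoplus_i\Z_{m'_i}$, allowing trivial factors, and let $m$ be a common multiple of all $m_i$ and $m_i'$. Take
$$G=\bigoplus_i\Z_{m_imm'_i},\qquad N=\bigoplus_i m_i\Z_{m_imm'_i},$$
and identify $U$ with $mN$. Then $G/N\cong\Gamma$, both $G/U$ and $N$ are annihilated by $m^2$, and $N/U$ is the kernel of multiplication by $m$ on $G/U$. We will twice use the fact that
\begin{equation}\label{sq}
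m^2Q=0\quad\Longrightarrow\quad|mQ|^2\le|Q|,
\end{equation}
which holds because $mQ$ lies in the kernel of multiplication by $m$.

For a group realization $\RR$ of $\CC(G,N,U)$, define $\delta\ge0$, $\alpha$ and $\beta$ by
\begin{align*}
\log|\Bf/\Bf_{n-2}|&=\log|\Gamma|+\delta,\\
\log|\Gamma_\RR|&=\log|\Gamma|-\alpha,\\
\log|\ker\pi|&=\log|U|-\beta .
\end{align*}
Then (\ref{low}) becomes
\begin{equation}\label{low2}
\sigma(\RR)\ge n\log|G|+(n-2)\delta-\alpha-\beta .
\end{equation}

We first show that $\alpha\le\delta$. The image of $X_j$ in $\Gamma$ is isomorphic to $mX_j$, so its size is at most $|X_j|^{1/2}$, by (\ref{sq}). By (\ref{X}), the image of $\Bf_{n-1}$ in $\Gamma$ therefore has logarithmic size at most $(\delta+\alpha)/2$. Since $\Gamma_\RR$ maps onto the quotient of $\Gamma$ by this image, $\alpha\le(\delta+\alpha)/2$.

We next show that $\beta\le\delta$. Let $D=\varphi(\Bf_{n-2})$ and $Q=N^n/D$. The subgroup $(D+\Delta)/D$ lies in $mQ$, so by (\ref{sq}) its size is at most its index. Also $\EE/\pi(\Bf_{n-2})\cong N^n/(D+\Delta)$ and $\varphi^{-1}(\Delta)\subseteq\ker\pi$. Hence
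\begin{equation}\label{chain}
\delta\ge\log\frac{|N^n|}{|D+\Delta|}\ge\log\frac{|\Delta|}{|D\cap\Delta|}\ge\beta .
\end{equation}

Now let $\RR$ be optimal. By (\ref{nat}) and (\ref{low2}),
$$0\ge(n-4)\delta+(\delta-\alpha)+(\delta-\beta),$$
so $\delta=\alpha=\beta=0$. The surjection $\Bf/\Bf_{n-2}\to\CC/\EE$ is then an isomorphism, and $\Bf_{n-1}=\Bf_{n-2}$. Thus $\Gamma_\RR\cong\Gamma$ and $\ker\pi\subseteq\Bf_{n-2}$. By (\ref{chain}), $\Delta\subseteq D$, so $\varphi$ maps $\ker\pi$ onto $\Delta\cong U$. This map is an isomorphism since $\beta=0$.

(b) Take $m=2$, so that $G=\Z_8$ and $G/U\cong N\cong\Z_4$. In an optimal realization, let $\bb$ be a trajectory whose codeword comes from $(1,\dots,1)$. Then $2\bb\in\Bf_{n-2}$, and $\varphi(2\bb)\in(2,\dots,2)+\Delta$ has order $4$. Hence $4\bb\ne0$, although all its symbols are zero. \qed

By F3, when $\Gamma$ is nontrivial, every optimal group realization of this code has a disconnected trellis diagram. In particular, none is a product of elementary trellises on proper spans, as constructed from characteristic generators in \cite{KV03,YQ07}.

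\subsection{The cost of controllability}

\stmt{Corollary}{controllable realizations} Let $\sigma^c(\CC)$ be the least size of a reduced controllable group realization of $\CC$. For each $n\ge3$, the supremum of $\sigma^c(\CC)/\sigma(\CC)$ over group codes of length $n$ with $\sigma(\CC)>0$ is $2-2/n$.

\pf Conventional realizations have trivial top granules, so $\sigma^c(\CC)\le\kappa\le(2-2/n)\sigma(\CC)$.

Conversely, take $G=\Z_{2^{q+1}}$, $N=2G$ and $U=0$, with logarithms to base $2$. If $\RR$ is controllable, then $\Bf_{n-1}=\Bf$ maps onto $G/N$, so some $X_j$ is all of $G$. By (\ref{low}) and (\ref{X}),
$$\sigma(\RR)\ge nq+1+(n-2)(q+1)=(n-1)(2q+1).$$
On the other hand, $\sigma(\CC)\le n(q+1)$ by (\ref{nat}). Let $q\to\infty$. \qed

Thus for $n\ge5$ the three-halves theorem would be false if top granules were forbidden.

\section{Complexity of exact minimization}\label{NP}

The granule bound is easy to compute. We now show that it is hard to tell whether a group realization attains it. The idea is that a codeword supported on two opposite vertices can be carried on either half of the circle, and that a codeword of order $p^2$ ties several such choices together.

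\subsection{Sector constraints}

Consider Boolean variables $y_0,\dots,y_{N-1}$. For $\theta\in\Z_{2N}$, let $\chi_\theta(i)=1$ if $\theta\in\{i,\dots,i+N-1\}$, and $\chi_\theta(i)=0$ otherwise. The vectors $\chi_\theta$ are $1^t0^{N-t}$ and $0^t1^{N-t}$, $1\le t\le N$.

A \emph{sector constraint} consists of a set $I$ of variables and a nonempty set $\Theta\subseteq\Z_{2N}$. It is satisfied if $y$ agrees on $I$ with $\chi_\theta$ for some $\theta\in\Theta$.

\stmt{Lemma}{sector constraints} It is NP-hard to decide whether a system of sector constraints is satisfiable.

\pf On two variables the $\chi_\theta$ take all four values, so equality and inequality are sector constraints. On three variables in increasing order they take all values except $010$ and $101$. To require that $z_1,z_2,z_3$ are not all equal, introduce three new variables in increasing order, constrain them to equal $z_1,1-z_2,z_3$, and exclude $010$ and $101$. Satisfiability of such not-all-equal conditions is NP-complete \cite{S78}. \qed

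\subsection{A dichotomy}

\stmt{Theorem}{complexity} Fix a finite abelian group $G$. Given $\CC\subseteq G^n$ and an integer $Q$, the problem of deciding whether $\CC$ has a group realization with $\prod_j|\SSS_j|\le Q$ is solvable in polynomial time if the exponent of $G$ is squarefree, and is NP-complete otherwise. In the latter case it is NP-hard even to decide whether $\sigma(\CC)=\gamma(\CC)$.

\pf The squarefree case follows from part (c) of the granule bound lemma. The problem is always in NP, since a realization can be given by generators and its code can be computed. It remains to prove hardness over $\Z_{p^2}\subseteq G$. We take logarithms to base $p$.

\emph{The code.} Let $(I_c,\Theta_c)$, $1\le c\le M$, be sector constraints on $N$ variables. Put $k=M+1$, $L=3k$ and $n=2NL$. \emph{Sector} $\theta$ is the arc from vertex $\theta L$ to vertex $(\theta+1)L$.

Let $Z_c$ consist of the vertices congruent to $c$ modulo $k$, other than the vertices $\theta L+k+c$ with $\theta\in\Theta_c$. The sets $Z_c$ are disjoint and contain no multiples of $L$. Consecutive vertices of $Z_c$ are $k$ edges apart, except for one gap of $2k$ edges inside each sector $\theta\in\Theta_c$. We call these gaps the \emph{windows} of $c$. No window belongs to two constraints, since its endpoints determine $c$. Define
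$$\wb_i=\eb_{iL}+\eb_{(i+N)L},\qquad \gb_c=\sum_{i\in I_c}\wb_i+p\sum_{z\in Z_c}\eb_z .$$
Let $\KK$ be generated by the words $p\wb_i$, and $\CC$ by $\KK$ and the words $\gb_c$.

Since $p\gb_c\in\KK$, every codeword is uniquely the sum of a word of $\KK$ and $\sum_c\lambda_c\gb_c$, with $0\le\lambda_c<p$. If $\lambda_c\ne0$, then its support contains $Z_c$. Any fragment that supports it then has level at least $n-2k>n/2$, with equality only if the omitted edges form a window of $c$. The word $\gb_c$ is supported on each such fragment.

The only nonzero codewords supported at level at most $n/2$ are the multiples of a single $p\wb_i$. These are supported at level exactly $n/2$, on either of the two \emph{halves} with endpoints $iL$ and $(i+N)L$. Therefore $\DD_\ell$ jumps from $0$ to $\KK$ at level $n/2$, and from $\KK$ to $\CC$ at level $n-2k$, so
$$\gamma(\CC)=Nn/2+M(n-2k).$$

We identify an assignment $y$ with a choice of halves $F_i$, by letting $F_i$ consist of sectors $i,\dots,i+N-1$ if $y_i=0$, and of the other sectors if $y_i=1$. Then constraint $c$ is satisfied exactly when some sector $\theta\in\Theta_c$ lies outside $F_i$ for all $i\in I_c$.

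\emph{Satisfiability implies $\sigma(\CC)=\gamma(\CC)$.} Given a satisfying assignment, choose such a sector for each $c$. Let $\bb_i$ be the lift of $p\wb_i$ to $F_i$, and let $\hat\gb_c$ be the lift of $\gb_c$ to the fragment that omits its window in the chosen sector. Then
$$p\bb_i=0,\qquad p\hat\gb_c=\sum_{i\in I_c}\bb_i ,$$
because in each equation the two sides have the same codeword and a common zero state.

Hence every element of the group $W$ generated by these lifts is a combination of them with coefficients in $\{0,\dots,p-1\}$. Its state on an edge depends only on the coefficients of the lifts whose fragments contain that edge. The realization defined by $W$ thus has size at most $Nn/2+M(n-2k)$.

\emph{$\sigma(\CC)=\gamma(\CC)$ implies satisfiability.} Let $\sigma(\RR)=\gamma(\CC)$. By the granule bound lemma, $\pi$ is an isomorphism and $\pi(\Bf_\ell)=\DD_\ell$. Since $\pi(\Bf_{n/2})=\KK$, the trajectory $\bb_i$ of each $p\wb_i$ must lie on one of its two halves. Take this half as $F_i$.

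Fix $c$. Since $\pi(\Bf_{n-2k})=\CC$, some trajectory $\bb$ on a fragment of level $n-2k$ has $\lambda_c\ne0$. This fragment omits a window of $c$, in some sector $\theta\in\Theta_c$, and consequently $\lambda_{c'}=0$ for $c'\ne c$. By observability,
$$p\bb=\lambda_c\sum_{i\in I_c}\bb_i .$$

Let $j$ be an edge of the window, and let $I'$ be the set of $i\in I_c$ for which $F_i$ contains $j$. The trajectory $\lambda_c\sum_{i\in I'}\bb_i$ has zero state on edge $j$, because $p\bb$ and the other terms do. It also has zero state on edge $j+n/2$, which lies in no $F_i$ with $i\in I'$.

If $I'$ were nonempty, then cutting at these two edges would give a nonzero codeword supported on multiples of $L$, with no two opposite vertices in its support. But a codeword supported on multiples of $L$ lies in $\KK$, and so takes equal values at opposite vertices. Thus $I'$ is empty, and constraint $c$ is satisfied. \qed

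The realization built from a satisfying assignment has its states in $\A/\CC$. The hardness result therefore holds also if the state groups are required to be $\Z_{p^2}$-modules.

\section{Conclusion}

For codes over finite abelian groups, group realizations can be larger than products of atomic realizations by a factor approaching $3/2$, and by no more. This bound is reached efficiently, whereas exact minimization is NP-hard already over $\Z_4$. The top granule, which an optimal linear realization never has, is essential to the bound.

Our construction approximates $\sigma(\CC)$ within a factor of $3/2$. Any better guarantee would need a stronger lower bound than $\gamma(\CC)$. We do not know whether one can be achieved in polynomial time.

We also do not know the sharp constant when the state groups must be annihilated by the exponent of the alphabet. For exponent $4$ it lies between $3/2$ and $2$, and Section \ref{TG} shows that the restriction can increase the least size.

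Finally, our comparison is with products of atomic realizations. We have made no claim about trellises that have neither a group structure nor a product structure.

\end{document}
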